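\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newcommand{\gM}{\mathcal{M}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\Hl}{\mathcal{H}}
\newcommand{\down}{{\downarrow}}
\newcommand{\dia}[1]{\langle#1\rangle}
\newcommand{\kn}{\text{\textcircled{k}}}
\newcommand{\lang}[1]{#1(\dia{r},\kn)}
\newcommand{\di}{\lozenge}
\newcommand{\bx}{\square}
\newcommand{\ra}{\rightarrow}
\newcommand{\col}{\mathit{col}}
\newcommand{\closed}{\mathit{closed}}
\newcommand{\tour}{\mathit{tour}}
\newcommand{\go}{\mathit{go}}
\newcommand{\link}{\mathit{link}}
\newcommand{\Rel}{\mathit{Rel}}
\newcommand{\Move}{\mathit{Move}}
\newcommand{\spy}{\mathsf{spy}}
\newcommand{\el}{\mathsf{el}}
\newcommand{\sw}{\mathsf{sw}}
\newcommand{\all}{\mathsf{all}}
\newcommand{\back}{\mathsf{back}}
\newcommand{\flag}{\mathsf{flag}}

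\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Undecidability of Modal Logics with Binding\\ without Negation or Disjunction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hoffmann proved undecidability of the Boolean modal logic whose only atom
says that the current state has already been visited. We show that
$\wedge$, $\bot$, $\di$ and $\bx$ are enough for undecidability.
Keeping both modalities, we then classify all finite sets of connectives:
satisfiability is in polynomial time in three cases, and undecidable otherwise.
The same four operators make hybrid logic with the binder and one variable
undecidable, which refutes a conjecture of Meier et al.\ for arbitrary frames.
The results hold over the class of all frames and over the class of finite frames.
\end{abstract}

\section{Binders and Boolean Connectives}

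The binder $\down x.\varphi$ of hybrid logic gives the name $x$ to the current
state, so that $\varphi$ can recognize that state later.
This makes satisfiability undecidable~\cite{BS95}, even with one relation and no
propositional symbols~\cite{ABM99}, or with one relation and one
variable~\cite{Marx02}. The proofs rely on formulas of the shape
$\bx(\alpha\ra\beta)$, which select some successors and constrain only those.

Without negation and disjunction, such guards are no longer available.
In basic modal logic this lowers the complexity: satisfiability for the
``poor man's'' language with $\wedge$, $\bot$, $\di$ and $\bx$ is
coNP-complete~\cite{DHL92,Hem01}. All other finite sets of connectives are
classified in~\cite{HSS10}; see~\cite{BCGM26} for a recent survey.

Meier et al.~\cite{MMS10} undertook the same study for hybrid logic with the binder.
Over arbitrary frames they observed coNP-hardness for the connectives
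$\{\wedge,\bot\}$ and PSPACE-hardness for $\{\wedge,\vee,\bot\}$, and they
conjectured that these bounds are optimal~\cite[Section~3.2]{MMS10}.
G\"oller et al.~\cite{GMM12} describe the upper bounds for monotone fragments
with $\bx$ as the main question left open by that work, and they treat linear
frames. We know of no earlier undecidability result for a monotone fragment over
arbitrary frames.

\section{Sub-Boolean Memory Logics}

Memory logics~\cite{AFFM11} replace names by a set of remembered states.
In one of their weakest forms, the modality $\dia{r}$ stores the current state
whenever it moves, and the atom $\kn$ tests whether the current state has been
stored. Hoffmann~\cite{Hof15} showed that these two symbols and the Boolean
connectives form an undecidable logic $\lang{\gB}$. He proposed it as a candidate
for the simplest modal logic with binding, among those that are not sub-Boolean.

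We ask what happens below that line: \emph{which connectives does the
undecidability of $\lang{\gB}$ need?}
With both modalities available, conjunction and falsum suffice
(Theorem~\ref{thm:poor}). So does implication alone, and
Theorem~\ref{thm:dichotomy} gives the answer for every finite set of connectives.
Theorem~\ref{thm:hybrid} proves undecidability of the conjunctive fragment of hybrid
logic with one variable.

Several ingredients come from earlier work. Spy states are due to Blackburn and
Seligman~\cite{BS95}. From~\cite{Hof15} we take switch states and the encoding
of labels by distances to dead-ends. We reduce from the word problem for groups,
as Schmidt-Schau\ss~\cite{SS89} did for a negation-free description logic with
role-value maps and several roles. The simulation of Boolean constants in
Section~\ref{sec:all} adapts a device of~\cite{Lew79,Hem01}.
The new part is the way we enforce functional relations without guards, using a
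single relation.

\section{The $\lang{\gP}$ fragment}

Let $\gC$ be a finite set of Boolean functions, used as connectives.
We write $\di$ for $\dia{r}$ and $\bx$ for its dual, and take both as primitive.
The language $\lang{\gC}$ is:
$$F ~:=~ \kn ~\mid~ f(F_1,\ldots,F_n) ~\mid~ \di F ~\mid~ \bx F \qquad (f\in\gC)$$
Formulas are evaluated in a frame $\gM=\dia{W,R}$, at a state $u$, with a memory
$S\subseteq W$. The connectives have their usual meaning, and:
$$
\begin{array}{lcl}
\gM,S,u\models\kn & \mbox{iff} & u\in S\\
\gM,S,u\models\di\varphi & \mbox{iff} & \gM,S\cup\{u\},v\models\varphi \mbox{ for some $v$ with } Ruv\\
\gM,S,u\models\bx\varphi & \mbox{iff} & \gM,S\cup\{u\},v\models\varphi \mbox{ for all $v$ with } Ruv
\end{array}
$$
A state \emph{sees} its successors, and a \emph{dead-end} is a state with no successor.

\begin{definition}
A formula is \emph{satisfiable} if it holds with empty memory at some state of
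some frame. It is \emph{finitely satisfiable} if the frame can be chosen finite.
\end{definition}

Our main fragment is $\lang{\gP}$, where $\gP=\{\wedge,\bot\}$.
It has no negation with which to say that a state is new, so we keep states apart
by giving them incompatible colours.

Fix a number $m\geq 2$ of colours and let $\ell=2m$. For a state $u$, let $D(u)$ be
the set of all $j\in\{1,\ldots,\ell\}$ such that some walk of exactly $j$ steps leads
from $u$ to a dead-end. For $1\leq c\leq m$, we say that $u$ \emph{has colour $c$}
if $D(u)=\{1,c\}$. A state has at most one colour. We use the macros:
$$
\begin{array}{lll}
\col_c & \equiv & \di\bx\bot ~\wedge~ \di^c\bx\bot ~\wedge~
   \displaystyle\bigwedge_{2\leq j\leq \ell,\ j\neq c}\bx^j\di\bx^{2\ell-j-1}\di\bx\bot\\[3ex]
\di_c\varphi & \equiv & \di^\ell(\col_c\wedge\varphi)\\
\bx_c\varphi & \equiv & \bx^\ell(\col_c\wedge\varphi)\\
\closed & \equiv & \bx^\ell\kn
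\end{array}
$$
A formula starting with $\bx^j\di$ rules out dead-ends at $j$ steps.
Hence a state that satisfies $\col_c$ has colour $c$.

A \emph{coloured formula} is built from $\kn$ and $\closed$ with $\wedge$, $\di_c$
and $\bx_c$. We can also read such a formula directly on a \emph{coloured graph}
$\Gamma$, that is, a directed graph in which every vertex is assigned one colour.
The clauses for $\kn$ and $\wedge$ are as before, and:
$$
\begin{array}{lcl}
\Gamma,S,u\Vdash\di_c\varphi & \mbox{iff} &
  \mbox{some successor $v$ of $u$ has colour $c$}\\
  && \mbox{and satisfies } \Gamma,S\cup\{u\},v\Vdash\varphi\\
\Gamma,S,u\Vdash\bx_c\varphi & \mbox{iff} &
  \mbox{every successor $v$ of $u$ has colour $c$}\\
  && \mbox{and satisfies } \Gamma,S\cup\{u\},v\Vdash\varphi\\
\Gamma,S,u\Vdash\closed & \mbox{iff} & \mbox{every successor of $u$ is in } S\cup\{u\}
\end{array}
$$
Note that $\bx_c$ is not a guarded box: it imposes the colour $c$ on all successors.

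As an example, suppose that $\di_2\di_1(\kn\wedge\closed)$ holds with empty memory
at a vertex $u$ of colour $1$. We move to a vertex $v$ of colour $2$, and then to a
known vertex of colour $1$, which can only be $u$. There we learn that $u$ has no
successor outside $\{u,v\}$. So $u$ has \emph{exactly one} successor of colour $2$.

\begin{lemma}\label{lem:colours}
Let $\varphi$ be a coloured formula and $c$ a colour. The following are equivalent,
and they remain so if all frames and graphs are required to be finite:
\begin{itemize}
\item[(a)] $\col_c\wedge\varphi$ is satisfiable;
\item[(b)] $\Gamma,\emptyset,u\Vdash\varphi$ for some coloured graph $\Gamma$ and
  some vertex $u$ of colour $c$;
\item[(c)] $\col_c\wedge\varphi$ holds with empty memory at a state from which
  every walk of length divisible by $\ell$ ends in a state that sees a dead-end.
\end{itemize}
\end{lemma}

\begin{proof}
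(a)$\Rightarrow$(b). Let $u_0,\ldots,u_\ell$ be a walk in a frame $\gM$, with $u_0$ and
$u_\ell$ coloured. We claim that no $u_j$ with $0<j<\ell$ is coloured.
Otherwise, since coloured states see dead-ends, we would have $j+1\in D(u_0)$ and
$\ell-j+1\in D(u_j)$. Both numbers would be at most $m$, but their sum is $2m+2$.

Let $V$ be the set of coloured states, and let $\Gamma$ be the graph on $V$ whose
edges are given by walks of $\ell$ steps. For $u\in V$ and a coloured formula $\psi$,
$$\gM,S,u\models\psi \quad\mbox{implies}\quad \Gamma,S\cap V,u\Vdash\psi .$$
This follows by induction on $\psi$. In the cases of $\di_d$, $\bx_d$ and $\closed$,
the claim shows that a walk of $\ell$ steps from $u$ to a coloured state adds no
coloured state to the memory other than $u$.

(b)$\Rightarrow$(c). Let $V$ be the vertex set of $\Gamma$. Build $\gM$ by replacing
each edge with a path of $\ell$ edges through fresh states. Attach to each vertex of
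colour $d$ two fresh paths, of lengths $1$ and $d$, that end in dead-ends.
These are the only dead-ends. The attached paths are shorter than $\ell$, so the
walks of $\ell$ steps from a vertex end exactly in its successors in $\Gamma$.
Thus every walk from a vertex whose length is divisible by $\ell$ ends in a vertex,
and every vertex sees a dead-end.

A vertex of colour $d$ satisfies $\col_d$. Indeed, a walk from it of length
$j\leq\ell$ with $j\notin\{1,d\}$ can be continued, and every continuation to total
length $2\ell$ ends in a state satisfying $\di\bx\bot$. By induction on $\psi$,
$\Gamma,S\cap V,u\Vdash\psi$ now implies $\gM,S,u\models\psi$ for all $u\in V$.

Finally, (c) implies (a), and both constructions preserve finiteness.
\end{proof}

\section{Undecidability of $\lang{\gP}$-{\sc sat}}\label{sec:poor}

A \emph{presentation} consists of a finite alphabet $A$, an involution
$a\mapsto\bar a$ of $A$ without fixed points, and a finite set $\Rel\subseteq A^*$
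that contains $a\bar a$ for every $a\in A$. The equations $\rho=1$, for
$\rho\in\Rel$, define a group $G$. Every finitely presented group arises in this way.

An \emph{action} is a set $X$ with a map $y\mapsto y\cdot a$ from $X$ to $X$ for each
$a\in A$, such that $y\cdot\rho=y$ for all $y\in X$ and $\rho\in\Rel$.
A word $w$ \emph{moves a point} of the action if $y\cdot w\neq y$ for some $y$.
So $w$ moves a point of some action iff $w\neq1$ in $G$. It moves a point of some
finite action iff its image in some finite quotient of $G$ is nontrivial.
We use two classical results:
\begin{itemize}
\item There is a finitely presented group in which it is undecidable whether a given
  word equals $1$ (Novikov~\cite{Nov55}, Boone~\cite{Boo59}).
\item There is a finitely presented group for which it is undecidable whether a given
  word has trivial image in every finite quotient (Slobodskoi~\cite{Slo81}, in the
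  form given in~\cite[Theorem~2.1]{BW15}).
\end{itemize}

Fix a presentation and a word $w$. Our colours are $\spy$, $\el$, $\sw$ and the
letters of $A$, numbered from $1$ to $m=|A|+3$. The intended graph has four kinds of
vertices (see Figure~\ref{fig:action}):
\begin{itemize}
\item the \emph{spy} $o$, at which evaluation starts;
\item the \emph{elements} $y$, of colour $\el$, which are the successors of the spy;
\item for each element $y$ and letter $a$, a \emph{port} $y_a$ of colour $a$, joined to
  the $\bar a$-port of $y\cdot a$;
\item for each element $y$, a \emph{switch} $y_\sw$, which we visit in order to mark $y$.
\end{itemize}

\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[>=latex]
\node (y)  at (0,0)      {$y$};
\node (ya) at (2,0)      {$y_a$};
\node (za) at (4,0)      {$z_{\bar a}$};
\node (z)  at (6,0)      {$z$};
\node (ys) at (0,1.3)    {$y_\sw$};
\node (zs) at (6,1.3)    {$z_\sw$};
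\node (o)  at (3,-1.6)   {$o$};
\draw[<->] (y) -- (ya);  \draw[<->] (ya) -- (za); \draw[<->] (za) -- (z);
\draw[<->] (y) -- (ys);  \draw[<->] (z) -- (zs);
\draw[->,dotted] (o) -- (y);   \draw[->,dotted] (o) -- (z);
\draw[->,dotted] (ya) -- (o);  \draw[->,dotted] (za) -- (o);
\end{tikzpicture}
\end{center}
\caption{Encoding of $y\cdot a=z$}
\label{fig:action}
\end{figure}

Let $d_1,\ldots,d_n$ list the colours in $A\cup\{\sw\}$. The following macros visit one
successor of each of these colours, returning each time, and then declare that no
successor is left unvisited:
$$
\begin{array}{lll}
\tour_{n+1} & \equiv & \closed\\
\tour_i & \equiv & \di_{d_i}\di_\el(\kn\wedge\tour_{i+1}) \qquad (1\leq i\leq n)
\end{array}
$$
The first three conjuncts make ports and switches unique and limit what they see:
\begin{enumerate}
\item $\bx_\el\,\tour_1$
\item $\bx_\el\di_\sw\,\closed$
\item $\bigwedge_{a\in A}\bx_\el\di_a\di_{\bar a}\di_a(\kn\wedge\closed)$
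\end{enumerate}
The next one says that the partner of a port belongs to an element seen by the spy:
\begin{enumerate}
\setcounter{enumi}{3}
\item $\bigwedge_{a\in A}\bx_\el\di_a\di_{\bar a}\di_\spy(\kn\wedge\di_\el\di_{\bar a}\kn)$
\end{enumerate}
To follow a word, we use:
$$
\go_a\,\varphi\equiv\di_a\di_{\bar a}\di_\el\varphi
\qquad\qquad
\go_{a_1\cdots a_j}\,\varphi\equiv\go_{a_1}\cdots\go_{a_j}\,\varphi
$$
The last two conjuncts say that the words of $\Rel$ fix every element and that $w$
moves one:
\begin{enumerate}
\setcounter{enumi}{4}
\item $\bigwedge_{\rho\in\Rel}\bx_\el\di_\sw\di_\el\,\go_\rho\,\di_\sw\kn$
\item $\di_\el(\di_\sw\di_\spy\kn ~\wedge~ \go_w\,\di_\sw\bx_\el\kn)$
\end{enumerate}

\begin{lemma}\label{lem:move}
Let $\Move(w)$ be the conjunction of $\col_\spy$ and formulas 1--6.
It is (finitely) satisfiable if, and only if, $w$ moves a point of some (finite) action.
\end{lemma}

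\begin{proof}
By Lemma~\ref{lem:colours} we may work with coloured graphs.

Suppose that 1--6 hold with empty memory at a vertex $o$ of colour $\spy$. Let $X$ be
the set of successors of $o$; they all have colour $\el$. Fix $y\in X$ and $a\in A$.
We take the conjuncts in order.
\begin{enumerate}
\item Throughout the tour from $y$, the only known vertex of colour $\el$ is $y$.
  So the tour visits successors $v_1,\ldots,v_n$ of $y$, of colours $d_1,\ldots,d_n$,
  and each of them sees $y$. At the end, $\closed$ says that all successors of $y$ lie
  in $\{o,y,v_1,\ldots,v_n\}$. Hence for each $d\in A\cup\{\sw\}$, the vertex $y$ has
  exactly one successor $y_d$ of colour $d$, and $y_d$ sees $y$.
\item All successors of $y_\sw$ lie in $\{o,y,y_\sw\}$. So $y$ is its only successor of
  colour $\el$.
\item The walk goes from $y$ to $y_a$, then to a vertex $q$ of colour $\bar a$, then to
  a known vertex of colour $a$. As $\bar a\neq a$, this last vertex is $y_a$.
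  All successors of $y_a$ therefore lie in $\{o,y,y_a,q\}$. So $y$ is its only
  successor of colour $\el$, and $q$ is its only successor of colour $\bar a$.
\item The walk goes through $y_a$ and $q$ to a known vertex of colour $\spy$, which is
  $o$. It continues to some $z\in X$ and to $z_{\bar a}$, which is known. The only known
  vertex of colour $\bar a$ is $q$, so $q=z_{\bar a}$. By item 3 applied to $z$ and
  $\bar a$, the only successor of $q$ of colour $\el$ is $z$. Define $y\cdot a=z$.
  From $y$, the macro $\go_a$ can then follow only one walk. That walk ends in
  $y\cdot a\in X$ and visits no vertex of colour $\sw$.
\item The walk visits $y_\sw$, returns to $y$, goes to $y\cdot\rho$, and finds that
  $(y\cdot\rho)_\sw$ is known. The only known vertex of colour $\sw$ is $y_\sw$.
  The two switches are thus equal, and $y\cdot\rho=y$ by item 2. So $X$ is an action.
\item For some $y_0\in X$, the switch of $y_0$ has a successor of colour $\spy$, while the
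  switch of $y_0\cdot w$ has only successors of colour $\el$. Hence $y_0\cdot w\neq y_0$.
\end{enumerate}

Conversely, let $X$ be an action with $y_0\cdot w\neq y_0$. Take a vertex $o$ of colour
$\spy$, the points $y\in X$ with colour $\el$, and a vertex $y_d$ of colour $d$ for each
$y\in X$ and $d\in A\cup\{\sw\}$. The edges are, for all $y$, $d$ and $a\in A$:
$$
o\ra y,\qquad y\leftrightarrow y_d,\qquad y_a\ra(y\cdot a)_{\bar a},\qquad
y_a\ra o,\qquad (y_0)_\sw\ra o .
$$
Since $y\cdot a\bar a=y$, the port $(y\cdot a)_{\bar a}$ sees $y_a$. So all the walks
described in items 1--5 exist, and their tests $\kn$ succeed. The tests $\closed$
succeed too: $y$ sees only the vertices $y_d$, the switch $y_\sw$ sees at most $y$ and
$o$, and $y_a$ sees only $y$, $o$ and $(y\cdot a)_{\bar a}$.
Formula 6 is witnessed by $y_0$, because the switch of $y_0$ sees $o$ and the switch of
$y_0\cdot w$ sees only $y_0\cdot w$.

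Both constructions preserve finiteness.
\end{proof}

The formula $\Move(w)$ belongs to $\lang{\gP}$ and is computable from $w$.
The two results on groups therefore give:

\begin{theorem}\label{thm:poor}
Satisfiability and finite satisfiability are undecidable for formulas built from
$\kn$, $\bot$, $\wedge$, $\di$ and $\bx$.
\end{theorem}

\section{The Other Sets of Connectives}\label{sec:all}

Call a finite set $\gC$ of Boolean functions \emph{easy} if one of the following holds:
\begin{itemize}
\item[(i)] every $f\in\gC$ is monotone and satisfies $f(1,\ldots,1)=1$;
\item[(ii)] every $f\in\gC$ is a constant or a disjunction of some of its arguments;
\item[(iii)] every $f\in\gC$ is affine, that is, a sum modulo 2 (written $\oplus$) of a
  constant and some of its arguments.
\end{itemize}

\begin{lemma}\label{lem:easy}
If $\gC$ is easy, then satisfiability for $\lang{\gC}$ is decidable in polynomial time and
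coincides with finite satisfiability.
\end{lemma}

\begin{proof}
(i) At a single reflexive state that is already known, every formula is true.
With empty memory, this state therefore satisfies every formula that starts with a
modality. The atom $\kn$ is false with empty memory in every frame. By monotonicity, a
formula is satisfiable iff it holds at this state with empty memory.

(ii) Distribute $\di$ over the disjunctions that are not under a box. We get a
disjunction of linearly many formulas $\di^j\alpha$, where $\alpha$ is $\bot$, $\top$,
$\kn$ or starts with $\bx$. The disjuncts $\di^j\bot$ and $\kn$ are unsatisfiable.
Every other disjunct holds on a path with $j$ edges or at a single reflexive state.

(iii) A \emph{normal form} is a sum
$\gamma\oplus\delta\kn\oplus\bx\psi_1\oplus\cdots\oplus\bx\psi_j$, taken up to the order of
its terms, where $\gamma,\delta\in\{0,1\}$ and the $\psi_i$ are distinct normal forms
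other than $\top$. It is \emph{pure} if $\delta=0$.
We can compute a normal form equivalent to a given formula from the inside out: replace
$\di\psi$ by $\top\oplus\bx(\top\oplus\psi)$ and $\bx\top$ by $\top$, sort the terms, and
cancel equal ones. Sizes stay linear, so this takes polynomial time.
With empty memory, the outer term $\delta\kn$ can be dropped. It remains to show that
every pure normal form other than $\bot$ is finitely satisfiable.

By a \emph{tree} we mean a finite tree, directed away from its root, in which some states
also carry a loop. For a pure normal form $\theta$ and a tree $t$, let $\theta(t)$ be the
truth value of $\theta$ at the root with empty memory. This value is the same when $t$ is
first entered as a subtree of a larger tree, since the earlier states cannot be reached
again. It is also the same after a step along a loop at the root, since $\theta$ is pure.

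We show by induction on modal depth that a pure normal form $\varphi$ with $\varphi(t)=0$
for all trees $t$ is $\bot$. Depth $0$ is clear. Otherwise write
$$
\varphi=\bigoplus_{\theta\in\Theta}\big(\alpha_\theta\,\bx\theta\ \oplus\ \beta_\theta\,\bx(\theta\oplus\kn)\big),
$$
where $\Theta$ is a finite set of pure normal forms of smaller depth,
$\alpha_\theta,\beta_\theta\in\{0,1\}$, and the constant term is written as
$\alpha_\top\bx\top$. Any two members of $\Theta$ differ on some tree, by the induction
hypothesis applied to their sum.

For a finite set $U$ of trees, put $\chi_\theta(U)=\prod_{t\in U}\theta(t)$.
The functions $\chi_\theta$ are linearly independent modulo 2. Indeed, given a nonempty
$\Theta'\subseteq\Theta$, choose $\theta\in\Theta'$ whose set of satisfying trees is maximal
under inclusion. For each other $\theta'\in\Theta'$, put into $U$ a tree that satisfies
$\theta$ but not $\theta'$. Then $\bigoplus_{\eta\in\Theta'}\chi_\eta(U)=1$.

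Now let $t$ be the tree whose root has the members of $U$ as its immediate subtrees.
If the root has no loop, then $\bx\theta$ and $\bx(\theta\oplus\kn)$ both have the value
$\chi_\theta(U)$. As $U$ is arbitrary, independence gives $\alpha_\theta=\beta_\theta$ for
all $\theta$. If the root has a loop, their values are $\theta(t)\chi_\theta(U)$ and
$(\theta(t)\oplus1)\chi_\theta(U)$. Hence
$0=\varphi(t)=\bigoplus_\theta\alpha_\theta\chi_\theta(U)$ for all $U$, and all coefficients
vanish.
\end{proof}

\begin{lemma}\label{lem:hard}
If $\gC$ is not easy, then satisfiability and finite satisfiability for $\lang{\gC}$ are
undecidable.
\end{lemma}

\begin{proof}
Suppose first that all functions in $\gC$ are monotone. As (i) fails, one of them is
constantly $0$, so $\bot$ is definable. As (ii) fails, one of them has a minimal satisfying
assignment with at least two ones. Put $\bot$ in place of the zeros, $p$ in place of one
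of the ones, and $q$ in place of the others. This defines $p\wedge q$, and
Theorem~\ref{thm:poor} applies.

Otherwise $\gC$ contains a non-monotone function and, as (iii) fails, a non-affine one.
By Post's completeness criterion~\cite{Pos41}, such functions together with $\bot$ and
$\top$ define all Boolean functions.

We also need that $\gC\cup\{\bot\}$ defines $p\wedge\neg q$, and hence $p\wedge q$.
If $f(0,\ldots,0)=1$ for some $f\in\gC$, then $\top$ is definable and we are done.
So assume that there is no such $f$. Take $f\in\gC$ and assignments
$\mathbf a\leq\mathbf b$ with $f(\mathbf a)=1$ and $f(\mathbf b)=0$. Put $p$ at the ones of
$\mathbf a$, $q$ at the remaining ones of $\mathbf b$, and $\bot$ elsewhere.
The result is $p\wedge\neg q$ or $p\oplus q$. In the second case, take the polynomial
modulo 2 of a non-affine member of $\gC$, and a minimal monomial of degree at least 2 in it.
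Put $p$ for one variable of the monomial, $q$ for its other variables, and $\bot$
elsewhere. We get $pq$ plus a linear term, and with $\oplus$ we obtain
$pq\oplus p=p\wedge\neg q$.

Rewrite $\Move(w)$ with the connectives $\gC\cup\{\bot,\top\}$. Let $N$ be a multiple of
$\ell$ that is at least its modal depth. For $0\leq j\leq N$, define:
$$T_j\equiv\bx^{N-j}\di\bx\kn \qquad\qquad F_j\equiv\di^{N-j}\bx\kn$$
Replace each occurrence of $\top$ under exactly $j$ modalities by $T_j$, and each such
occurrence of $\bot$ by $F_j$. Call the result $\Phi$, and let
$\Psi\equiv\Phi\wedge T_0\wedge\neg F_0$.

Suppose that $T_0\wedge\neg F_0$ holds at $u$ with empty memory. Then $T_j$ is true and
$F_j$ is false at the end of every walk of $j$ steps from $u$, with the memory that the
walk produces. So $\Phi$ and $\Move(w)$ have the same value at $u$. In particular, every
model of $\Psi$ is a model of $\Move(w)$.

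Conversely, if $\Move(w)$ is (finitely) satisfiable, take a (finite) model as in
Lemma~\ref{lem:colours}(c). Every walk of $N$ steps from the initial state ends in a state
that sees a dead-end. A dead-end satisfies $\bx\kn$, and it is never known because no walk
leaves it. So at the end of each such walk, $\di\bx\kn$ is true and $\bx\kn$ is false.
Thus $T_0\wedge\neg F_0$ holds initially, and so does $\Psi$.

Finally, write the outer Boolean combination in $\Psi$ with $\gC\cup\{\bot\}$.
These occurrences of $\bot$ lie outside all modalities, where the memory is empty, so we can
replace them by $\kn$. The resulting formula is in $\lang{\gC}$, and Lemma~\ref{lem:move}
completes the reduction.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
Let $\gC$ be a finite set of Boolean functions. Satisfiability and finite satisfiability
for $\lang{\gC}$, with both $\di$ and $\bx$, are decidable in polynomial time if $\gC$ is
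easy. Otherwise both are undecidable.
\end{theorem}

\section{Undecidability of Conjunctive $\Hl(\down)$}

The usual translation into hybrid logic turns $\kn$ into a disjunction of
variables~\cite{AFFM11}. So Theorem~\ref{thm:poor} already covers $\Hl(\down)$ with
$\{\wedge,\vee,\bot\}$, but the conjunctive fragment needs a separate construction.
We consider the language with a single variable $x$:
$$F ~:=~ \bot ~\mid~ x ~\mid~ F_1\wedge F_2 ~\mid~ \di F ~\mid~ \bx F ~\mid~ \down x.F$$
In this section $\di$ and $\bx$ are the ordinary modalities. The formula $x$ is true exactly
at the state named $x$, and $\down x.\varphi$ evaluates $\varphi$ after moving this name to
the current state.

We simulate several relations by one. This is classical when guards are
available~\cite{KW99}. Here a successor that should be ignored is instead given a way to
reach a dead-end, where every formula $\bx\varphi$ is true.

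Fix a presentation and a word $w$ as in Section~\ref{sec:poor}. Our \emph{labels} are the
letters of $A$ and three new symbols $\all$, $\back$ and $\flag$. Assign distinct positive
multiples $n_\lambda$ of $3$ to the labels $\lambda$, and define:
$$
\begin{array}{lll}
\dia{\lambda}x & \equiv & \di\bx^{n_\lambda}\di x\\
{[\lambda]}\varphi & \equiv & \bx\di^{n_\lambda}\bx\varphi\\
{[a_1\cdots a_j]}\varphi & \equiv & [a_1]\cdots[a_j]\varphi\\
\link(\lambda,\mu) & \equiv & \dia{\mu}x ~\wedge~ \down x.[\mu]\dia{\lambda}x
\end{array}
$$
In any frame, write $u\ra_\lambda v$ if $u$ has a successor $p$ such that every state reached
from $p$ in exactly $n_\lambda$ steps sees $v$. Then:
\begin{itemize}
\item $\dia{\lambda}x$ holds at $u$, with $x$ naming $v$, iff $u\ra_\lambda v$.
\item If $[\lambda]\varphi$ holds at $u$ and $u\ra_\lambda v$, then $\varphi$ holds at $v$.
  Indeed, some state reached from $p$ in $n_\lambda$ steps satisfies $\bx\varphi$, and that
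  state sees $v$.
\item Consequently, if $\link(\lambda,\mu)$ holds at $v$, with $x$ naming $u$, then
  $v\ra_\mu u$ and $u\ra_\lambda v$.
\end{itemize}

The following conjuncts describe an action on the $\all$-successors of the initial state:
\begin{enumerate}
\setcounter{enumi}{6}
\item $\bigwedge_{a\in A}\,[\all]\,\down x.\di\di\,\link(a,\bar a)$
\item $\bigwedge_{a\in A}\,\down x.[\all][a]\,\link(\all,\back)$
\item $\bigwedge_{\rho\in\Rel}\,[\all]\,\down x.[\rho]x$
\end{enumerate}
The last one provides a point moved by $w$:
\begin{enumerate}
\setcounter{enumi}{9}
\item $\down x.\di\di\big(\link(\all,\back)\wedge(\down x.\dia{\flag}x)\wedge[w][\flag]\bot\big)$
\end{enumerate}

\begin{lemma}
The conjunction of formulas 7--10 is (finitely) satisfiable if, and only if, $w$ moves a
point of some (finite) action.
\end{lemma}

\begin{proof}
Suppose that the formulas hold at $o$, and let $X=\{y\mid o\ra_\all y\}$.
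By 7, for each $y\in X$ and $a\in A$ there is a state $z$ with $y\ra_a z$.
By 8, every such $z$ is in $X$. To see that $z$ is unique, suppose that also $y\ra_a z'$.
The state $z$ has an $\bar a$-successor, which is $y$ by formula 9 for $a\bar a$.
Then $z\ra_{\bar a}y\ra_a z'$, and formula 9 for $\bar aa$ gives $z'=z$.
We can thus define $y\cdot a=z$, and by 9 this is an action.
Formula 10 gives $y_0\in X$ such that $y_0\ra_\flag y_0$ and $y_0\cdot w$ has no
$\flag$-successor. Hence $y_0\cdot w\neq y_0$.

Conversely, let $X$ be an action with $y_0\cdot w\neq y_0$. On $V=X\cup\{o\}$, with $o$ new,
take the following labelled edges, for all $y\in X$ and $a\in A$:
$$
o\xrightarrow{\all}y,\qquad y\xrightarrow{\back}o,\qquad
y\xrightarrow{a}y\cdot a,\qquad y_0\xrightarrow{\flag}y_0 .
$$
We turn this graph into a frame. Add a dead-end $d$ and a state $h$. The state $h$ sees
itself, $d$ and all of $V$, and every member of $V$ sees $h$. Replace each edge from $u$ to
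$v$ with label $\mu$ by a path through fresh states
$$u\ra p_0\ra p_1\ra\cdots\ra p_{n_\mu}\ra v,$$
and let $p_j$ also see $d$ for $0\leq j\leq n_\mu-2$.
For every $u\in V$ and every value of $x$, we claim:
\begin{itemize}
\item[(a)] if a $\lambda$-edge leads from $u$ to the state named $x$, then $\dia{\lambda}x$
  holds at $u$;
\item[(b)] if $\varphi$ holds at the targets of all $\lambda$-edges from $u$, then
  $[\lambda]\varphi$ holds at $u$;
\item[(c)] if $\varphi$ holds somewhere in $V$, then $\di\di\varphi$ holds at $u$.
\end{itemize}
For (a), the only state reached from $p_0$ in exactly $n_\lambda$ steps is $p_{n_\lambda}$,
since the walks that branch off to $d$ are shorter. For (c), go through $h$.

For (b), each successor of $u$ must reach a state satisfying $\bx\varphi$ in exactly
$n_\lambda$ steps. The dead-end $d$ is such a state, and $h$ reaches it in any positive number
of steps. Every other successor is the state $p_0$ of some $\mu$-edge from $u$ to $v$.
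If $\mu=\lambda$, go to $p_{n_\mu}$, whose only successor is $v$.
If $n_\lambda<n_\mu$, go to $p_{n_\lambda-1}$ and then to $d$.
If $n_\lambda>n_\mu$, then $n_\lambda\geq n_\mu+3$, so we can reach $h$ through $v$ in
$n_\mu+2$ steps and use the remaining steps to reach $d$.

By (a) and (b), $\link(\lambda,\mu)$ holds at $v$, with $x$ naming $u$, whenever there is a
$\lambda$-edge from $u$ to $v$ and $v$ has exactly one $\mu$-edge, which leads to $u$.
Formulas 7--10 now hold at $o$ by (a)--(c). The witness for $\di\di$ is $y\cdot a$ in
formula 7 at $y$, and it is $y_0$ in formula 10.

Both constructions preserve finiteness.
\end{proof}

\begin{theorem}\label{thm:hybrid}
Satisfiability and finite satisfiability are undecidable for sentences of $\Hl(\down)$ built
from one variable with $\bot$, $\wedge$, $\di$, $\bx$ and $\down$, over a single relation.
This holds even when $\bot$ occurs only once.
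\end{theorem}

\section{Closing Remarks}

None of the five symbols in Theorem~\ref{thm:poor} can be dropped.
Without $\bot$ or without $\wedge$, the set of connectives is easy.
Without $\kn$, we are in basic modal logic.
Without $\di$, a formula is satisfiable iff it holds at a dead-end.
Without $\bx$, a formula that contains $\bot$ is unsatisfiable, and the remaining formulas fall
under Lemma~\ref{lem:easy}.

The boundary in Theorem~\ref{thm:dichotomy} differs from the known ones.
Connectives with $f(1,\ldots,1)=1$ make satisfiability trivial in basic modal logic and in
hybrid logic~\cite{HSS10,MMS10}. Here implication alone gives an undecidable problem, because
the empty initial memory supplies a false formula at the first state, and the formulas $T_j$
and $F_j$ then supply both constants at every later one.

Theorem~\ref{thm:hybrid} strengthens the one-variable result of Marx~\cite{Marx02} by removing
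negation, disjunction and propositional symbols. It also shows that the conjunctive and the
monotone binder languages of~\cite{MMS10}, with $\di$ and $\bx$ and with or without $@$, are
undecidable over arbitrary frames. They are therefore not in coNP and PSPACE, as had been
conjectured.

Our encodings depend on the exact lengths of walks, so they do not settle the corresponding
questions of~\cite{MMS10} for transitive frames. We have also kept both modalities throughout.
We leave open the full classification of the fragments with only one of them.

\end{document}
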